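# EFFICIENCY OF DOUBLY SMOOTHED MAXIMUM LIKELIHOOD WITHOUT RATE OR ENTROPY CONDITIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Smoothing both the data and the model repairs the inconsistency of maximum likelihood. We show that it can also give exact asymptotic efficiency in infinite-dimensional models. We use a Laplace kernel and one data-driven bandwidth rule. In every model for independent and identically distributed data on the unit cube, the estimator is strongly consistent, and it is root-$n$ consistent for parameters that behave locally like means of smooth functions. It attains the Hájek–Le Cam bound for all such parameters when two conditions hold at the true distribution: kernel averages orthogonal to the scores are constant on the model to first order, and they are dense among all functions orthogonal to the scores. No entropy bound or nuisance convergence rate is needed. No nonrandom bandwidth, fixed or vanishing, has this property. Under support and nondegeneracy conditions, we obtain efficient estimators for logistic regression with one mismeasured covariate, mixtures of two shifts of a symmetric unimodal density, and finite mixtures of product distributions.

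*Key words and phrases:* Bandwidth selection, efficiency, measurement error, mixture model, semiparametric model, tangent space.

## 1. Introduction

Maximum likelihood has two attractions. It is one recipe for all models, and it is efficient in regular parametric ones. In larger models it may not even be consistent. Seo and Lindsay (2013), building on Basu and Lindsay (1994), restored consistency in an arbitrary model by smoothing the data and the model with the same kernel. They also showed that this *doubly smoothed maximum likelihood estimator* (DS-MLE) can lose efficiency. By comparing score spaces, they argued that nothing is lost when the scores span all mean zero functions, but they gave no limit theorem for an infinite-dimensional model.

We ask whether one version of the DS-MLE can keep its consistency in every model and also be efficient in general semiparametric models. Some condition is unavoidable, since information bounds cannot always be attained (Ritov and Bickel (1990)). The usual conditions are quantitative. Sieve and profile likelihood theory relies on entropy bounds, nuisance convergence rates and well-behaved least favorable directions (Shen (1997); Murphy and van der Vaart (2000)). One-step methods need a consistent and nearly unbiased estimator of the efficient influence function (Klaassen (1987)). These conditions are hard to verify. Even in the mixture models of Kiefer and Wolfowitz (1956), maximum likelihood is known to be efficient only in special cases (van der Vaart (1996); Franssen, Nguyen, and van der Vaart (2024)).

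Our conditions, (R1) and (R2) in Section 4, concern only the first-order shape of the model at the true distribution. Under them, the DS-MLE with a small fixed bandwidth is nearly efficient for smooth functionals. The idea of approaching a bound through finer and finer approximations is familiar; see Chamberlain (1987), Carrasco and Florens (2000), Gassiat, Rousseau, and Vernet (2018), and Lee, Stoltenberg, and Mykland (2025). In related work, Carone, Luedtke, and van der Laan (2019) compute efficient influence functions by projecting smoothed perturbations onto the model.

The difficulty is to reach the bound exactly. The bandwidth must decrease slowly, at a speed that depends on the unknown distribution, and we show that no sequence is slow enough for all models. Our main observation is that the right speed can be read from the data. The estimator is a known function of the empirical distribution, so one can check whether that function is close to an orthogonal projection throughout a confidence set. We decrease the bandwidth for as long as this check succeeds.

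Section 2 gives three examples, and Section 3 defines the estimator. Section 4 treats a fixed bandwidth and proves the nonparametric efficiency claim of Seo and Lindsay for our kernel and smooth functionals. Section 5 contains the main theorem. Section 6 applies it to mixture models, and Section 7 states its limitations. Proofs are in the Appendix.

## 2. Examples

In the first two examples, $\theta$ ranges over a compact set with the true value in its interior. The conditions on the true nuisance distributions are not imposed on the model.

**Example 1** (Measurement error)**.** We observe $(Y,W,Z)$, where $Y$ is binary with log odds $\alpha+\beta U+\gamma'Z$. The scalar $U$ is seen only through $W=U+\sigma\epsilon$, with $\epsilon$ an independent standard normal variable and $\sigma>0$ known. Here $\theta=(\alpha,\beta,\gamma)$, and $(U,Z)$ has an arbitrary distribution $G$ on a compact rectangle. The true $G$ has a positive density, which need not be continuous.

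This adds a response to Example 3 of Seo and Lindsay (2013), where the exactly measured $Z$ makes maximum likelihood inconsistent; see also Roeder, Carroll, and Lindsay (1996). The efficient score is due to Stefanski and Carroll (1987). For one-step estimators in models with such a sufficiency structure, see van der Vaart (1988).

**Example 2** (Symmetric location mixture)**.** The observation is $\mu_1+\epsilon$ with probability $\lambda$ and $\mu_2+\epsilon$ otherwise, where $\epsilon$ has an arbitrary symmetric distribution. Here $\theta=(\lambda,\mu_1,\mu_2)$, with $1/2<\lambda<1$ and $\mu_1\ne\mu_2$. The true density $f$ of $\epsilon$ is positive and unimodal, with finite Fisher information.

The model is identifiable (Bordes, Mottelet, and Vandekerkhove (2006); Hunter, Wang, and Hettmansperger (2007)). Butucea and Vandekerkhove (2014) give an asymptotically normal estimator. We know of no earlier efficient one.

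**Example 3** (Mixture of products)**.** The model consists of the distributions $\sum_{a=1}^r\pi_a F_{a1}\otimes\cdots\otimes F_{ad}$, where $d\ge3$ and the $F_{aj}$ are arbitrary distributions on $[0,1]$. At the truth, the weights are positive, the $F_{aj}$ have densities bounded above and away from zero, and $F_{1j},\ldots,F_{rj}$ are linearly independent for each $j$.

The true index is then identified up to relabeling (Allman, Matias, and Rhodes (2009)). Gassiat, Rousseau, and Vernet (2018) prove efficiency of histogram likelihood when the bins shrink slowly enough, at an unspecified speed, and an oracle inequality for cross-validated bins. Du Roy de Chaumaray, Levine, and Marbac (2025) give convergence rates for a smoothed likelihood.

## 3. Description of the Method

Let $\mathcal M$ be any set of distributions on $\mathbb I=[0,1]^d$. Let $X_1,\ldots,X_n$, $n\ge3$, be a random sample from $P\in\mathcal M$, with empirical distribution $P_n$. We write $\nu g=\int g\,d\nu$ and $\mathbb G_n=\sqrt n(P_n-P)$. Probabilities are outer probabilities where necessary.

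A function on $\mathbb I$ is *smooth* if it is the restriction of a function in $C_c^\infty(\mathbb R^d)$. Data on $\mathbb R^d$ are first mapped into $\mathbb I$ by $x\mapsto 1/2+\pi^{-1}\arctan x$ in each coordinate. Schwartz functions of the original data are then smooth.

For $0<h\le1$, let $\eta_h(y)=(2h)^{-1}e^{-|y|/h}$ and $K_h(x,t)=\prod_j\eta_h(t_j-x_j)$, $t\in\mathbb R^d$. For a signed measure $\nu$ on $\mathbb I$ and a function $\chi$ on $\mathbb R^d$, put

$$\nu_h^*(t)=\int K_h(x,t)\,\nu(dx),\qquad K_h\chi(x)=\int K_h(x,t)\chi(t)\,dt.$$

We drop the subscript of $\nu_h^*$ when it is clear. Note that

$$e^{-d/h}\le K_h(x,t)/K_h(x',t)\le e^{d/h},\qquad x,x'\in\mathbb I.\tag{3.1}$$

Let $D_h(Q,M)=\int Q^*\log(Q^*/M^*)\,dt$. We call $M\in\mathcal M$ an *$h$-fit* of a distribution $Q$ if

$$D_h(Q,M)\le\inf_{M'\in\mathcal M}D_h(Q,M')+n^{-2}.$$

Fits always exist, and a member of $\mathcal M$ is a fit of itself. The DS-MLE $\hat M_{n,h}$ is any $h$-fit of $P_n$.

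The bandwidth rule uses two norms. One is the Kolmogorov norm $\kappa(\nu)=\sup_x|\nu([0,x])|$. The other is the Pearson norm

$$\|F\|_{h,Q}^2=\int F^2/Q_h^*\,dt.$$

By (3.1), it defines the same space $\mathbb H_h$ for every distribution $Q$. We write $\|\nu\|_h=\|\nu_h^*\|_{h,P}$.

**Definition 1.** A distribution $Q_0$ *passes at level $k$* if, for each $h\in\{1,1/2,\ldots,1/k\}$, there is a closed affine subspace $A$ of $\mathbb H_h$ such that

$$\|M^*-\Pi_AQ^*\|_{h,Q_0}\le 2^{-k}/\sqrt n$$

whenever $Q$ is a distribution with $\kappa(Q-Q_0)\le2^k/\sqrt n$ and $M$ is an $h$-fit of $Q$. Here $\Pi_A$ is the orthogonal projection for $\|\cdot\|_{h,Q_0}$.

Level zero is always passed, and passing at one level implies passing at all lower ones. Let $\hat k$ be the largest $k\le\log\log n$ at which $P_n$ passes. Our estimator is

$$\hat M_n=\hat M_{n,\hat h},\qquad \hat h=1/\max(\hat k-1,1).\tag{3.2}$$

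It depends only on the data and the set $\mathcal M$. It involves no parametrization and no score function.

## 4. Efficiency at a Fixed Bandwidth

A function $v\in L_2(P)$ is a *score* if some path $P_s\in\mathcal M$ satisfies

$$\int\Big\{s^{-1}(dP_s^{1/2}-dP^{1/2})-\tfrac12v\,dP^{1/2}\Big\}^2\to0\qquad\text{as }s\downarrow0.$$

Then $Pv=0$, and $(P_s-P)/s\to vP$ in total variation. Fix a linear space $\mathcal T_0$ of scores, with closure $\mathcal T$. The efficient influence function for $Pg$ is the projection $\tilde g$ of $g$ on $\mathcal T$, and the Hájek–Le Cam bound is $P\tilde g^2$ (van der Vaart (1998, Chap. 25)).

Let $\mathcal S$ be the space of *kernel averages* $K_h\chi$, with $0<h\le1$ and $\chi\in L_2(P_h^*)$. It contains all smooth functions, and its members are continuously differentiable (Lemma 1 in the Appendix). Put $\mathcal U=\mathcal S\cap\mathcal T^\perp$. We call $P$ *regular* if the following conditions hold.

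(R1) *Interior point:* If $u=K_h\chi\in\mathcal U$, then $(M-P)u=o(\|M-P\|_h)$ as $\|M-P\|_h\to0$ with $M\in\mathcal M$.

(R2) *Enough kernel averages:* $\mathcal U$ is dense in $\mathcal T^\perp\subset L_2(P)$.

The space $\mathcal T^\perp$ describes the restrictions that the model imposes (Chen and Santos (2018)). Condition (R1) says that the restrictions in $\mathcal U$ hold to first order along every approach to $P$. Condition (R2) says that they approximate all the others.

**Theorem 1.** *Let $g$ be smooth and $h$ be fixed.*

*(a) If $\mathcal T$ contains all mean zero functions in $L_2(P)$, then $\sqrt n(\hat M_{n,h}-P_n)g\to0$ in probability.*

*(b) Under* (R1)*, there is a continuous mean zero function $\phi_h$ with*

$$\sqrt n(\hat M_{n,h}-P)g=\mathbb G_n\phi_h+o_P(1).$$

*As $h\to0$, $\phi_h$ converges in $L_2(P)$ to the projection of $g$ on $\mathcal U^\perp$. Thus $P\phi_h^2\to P\tilde g^2$ for every smooth $g$ if and only if* (R2) *holds.*

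Part (a) requires no convexity. The proof uses the tangent cone argument of Chernoff (1954) in Hilbert space; compare Millar (1984) and Geyer (1994).

## 5. Efficiency of $\hat M_n$

To treat nonlinear parameters, we use the norm

$$|\nu|_w=\sum_{\omega\in\mathbb Z^d}|\nu e_\omega|\prod_j(1+|\omega_j|)^{-4},\qquad e_\omega(x)=e^{i\omega'x}.$$

It metrizes weak convergence on $\mathbb I$. Fourier expansion gives $|\nu g|\le C_g|\nu|_w$ for smooth $g$. A parameter $\vartheta$ is *smooth at $P$* if, for some smooth $g$,

$$\vartheta(M)-\vartheta(P)=(M-P)g+o(|M-P|_w)\qquad\text{as }M\to P\text{ weakly in }\mathcal M.\tag{5.1}$$

Its efficient influence function is then $\tilde g$.

**Theorem 2.** *Let $\mathcal M$ be any model on $\mathbb I$, let $P\in\mathcal M$, and define $\hat M_n$ by* (3.2).

*(a) Almost surely $\hat M_n\to P$ weakly. Moreover, $|\hat M_n-P|_w=O_P(n^{-1/2})$.*

*(b) If $P$ is regular, then every parameter that is smooth at $P$ is estimated efficiently:*

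$$\sqrt n\{\vartheta(\hat M_n)-\vartheta(P)\}=\sqrt n(P_n-P)\tilde g+o_P(1).\tag{5.2}$$

*(c) In the setting of (b), the expansion remains true when $P_n$ is replaced by the empirical distribution of a bootstrap sample and $\hat M_n$ by an $\hat h$-fit of it. Hence the bootstrap is consistent.*

The proof has three steps. First, the level $\hat k$ stays within one of a nonrandom sequence when that sequence diverges, so selection does not disturb the limit. Second, a successful check makes the estimator linear in $P_n-P$, although the projection involved need not be the one onto the true tangent space. Third, any projections that pass checks of increasing level must asymptotically preserve the scores and annihilate $\mathcal U$. By (R2), this determines the influence function.

A fixed bandwidth cannot give (5.2) in general. Take $d=1$, $P$ uniform, and the model with densities $1+\theta\,\mathrm{sign}(x-1/2)$. Every nonzero $\tilde g$ has a jump, whereas $\phi_h$ is continuous. A prescribed vanishing bandwidth can fail more seriously.

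**Proposition 1.** *Let $P$ be uniform on $[0,1]$, and let $h_n\to0$ be nonrandom. There are a model in which $P$ is regular and a smooth $g$ such that $\sqrt n(\hat M_{n,h_n}-P)g\to\infty$ in probability along a subsequence.*

## 6. Efficiency of the Index $\theta$

Consider the Kiefer–Wolfowitz model $M_{\theta,G}=\int Q_{\theta,\xi}\,G(d\xi)$. Here $G$ is an arbitrary distribution on a compact metric space $\Xi$, and $\theta$ lies in a compact subset of $\mathbb R^p$. The family $Q_{\theta,\xi}$ need not be dominated. Let $P=M_{\theta_0,G_0}$, with $\theta_0$ an interior point. Let $\mathcal N$ be the closure of the functions $E\{b(\xi)\mid X\}$, with $b$ bounded and $G_0b=0$. We assume the following.

(K1) For every $u\in C^1(\mathbb I)$,  the function $Q_{\theta,\xi}u$ and its gradient in $\theta$ are continuous in $(\theta,\xi)$.

(K2) There is a vector $\dot\ell$ such that, for all $t\in\mathbb R^p$ and all $b$ as above, the path with index $(\theta_0+st,(1+sb)G_0)$ has score $t'\dot\ell+E\{b(\xi)\mid X\}$.

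(K3) The support of $G_0$ is $\Xi$, and $(\theta_0,G_0)$ is the only index of $P$. The projection $\tilde\ell$ of $\dot\ell$ on $\mathcal N^\perp$ has a nonsingular covariance matrix $\tilde I$.

(K4) The smooth functions in $\mathcal N^\perp$ are dense in $\mathcal N^\perp$.

**Theorem 3.** *Under* (K1)–(K4)*, $P$ is regular and $\theta$ is smooth at $P$. Hence any index $(\hat\theta_n,\hat G_n)$ of $\hat M_n$ satisfies*

$$\sqrt n(\hat\theta_n-\theta_0)=\tilde I^{-1}\mathbb G_n\tilde\ell+o_P(1).$$

No least favorable submodel needs to exist, and $\hat G_n$ may converge arbitrarily slowly. The first two examples fall under this theorem. The third is not convex in its nuisance parameter and is handled directly.

**Corollary 1.** *Under the conditions in Section 2, $\hat M_n$ estimates $\theta$ efficiently in Examples 1 and 2. In Example 3 it estimates efficiently, up to relabeling, the weights $\pi_a$ and the means $F_{aj}\psi$ of all smooth functions $\psi$.*

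## 7. Discussion

At regular points, a single likelihood procedure is efficient for smooth parameters, and it remains root-$n$ consistent for such parameters at all other points.

Theorem 2 does not cover nonsmooth parameters, such as the value of a distribution function in an arbitrary model. It makes no efficiency claim at boundary points where (R1) fails, and we have not verified regularity for bivariate censoring. Finally, Definition 1 specifies a statistic but not a practical algorithm, and the cap $\log\log n$ is meant for asymptotic purposes. Finding a computable check with the same properties remains open.

## Appendix: Proofs

Throughout, $C$ denotes constants that do not depend on $n$ or $h$. Unmarked norms and inner products are those of $\|\cdot\|_{h,P}$. By the exponential inequality of Kiefer (1961), $\kappa(P_n-P)$ is $O_P(n^{-1/2})$ uniformly in $P$, and is $O(\sqrt{\log n/n})$ almost surely.

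### A.1. Properties of the kernel

Let $X\sim P$ and $T_h=X+h\varepsilon$, where $\varepsilon$ is independent of $X$ and has independent coordinates with density $\eta_1$.

**Lemma 1.**

*(a) For any distribution $Q$, $\sup_t|\nu^*/Q^*|\le e^{2d/h}\kappa(\nu)$. The set $\{\nu^*:\kappa(\nu)\le1\}$ is relatively compact in $\mathbb H_h$.*

*(b) If $M$ is an $h$-fit of $Q$, then $\|M-P\|_h\le e^{C/h}\{\kappa(Q-P)+1/n\}$. For fixed $h$ and arbitrary distributions, $2D_h(Q,M)=(1+o(1))\|Q-M\|_h^2$ as $\|Q-P\|_h+\|M-P\|_h\to0$.*

*(c) If $h\le h_0$, then $\|\nu\|_{h_0}\le\|\nu\|_h$.*

*(d) Smooth functions belong to $\mathcal S$, and $\mathcal S\subset C^1(\mathbb I)$. Each $u\in\mathcal S$ can be written as $K_hu_h$ for all small $h$, with $E\{u_h(T_h)-u(X)\}^2\to0$ as $h\to0$.*

**Proof.** (a) For an absolutely continuous $f$ on $[0,1]$,

$$f(x)=\int 1\{x\le y\}\{f(1)\delta_1(dy)-f'(y)\,dy\}.$$

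Apply this to each factor of $K_h(x,t)$. It expresses $\nu^*(t)$ as an integral of $\nu([0,y])$ against a kernel, with respect to $(\delta_1+\mathrm{Leb})^{\otimes d}$. By (3.1), the integral of the absolute value of this kernel is at most $(1+1/h)^de^{d/h}Q^*(t)$, which gives the bound. The kernel is also bounded by $h^{-d}e^{d/h}P^*(t)$. So the integral operator into $\mathbb H_h$ is Hilbert–Schmidt, which gives compactness.

(b) We have $D_h(Q,M)=\int M^*\varphi(Q^*/M^*)$, where $\varphi(x)=x\log x-x+1$ satisfies

$$\frac{(x-1)^2}{2\max(x,1)}\le\varphi(x)\le(x-1)^2.$$

For a fit, it follows that

$$\tfrac12e^{-d/h}\|Q-M\|_h^2\le D_h(Q,M)\le\|Q-P\|_h^2+n^{-2},$$

and (a) gives the first claim. For fixed $h$, the ratios $Q^*/P^*$ are uniformly Lipschitz and depend on $t$ only through its nearest point in $\mathbb I$. So $\|Q-P\|_h\to0$ implies $Q^*/P^*\to1$ uniformly. The second claim follows from $\varphi(x)\sim(x-1)^2/2$ as $x\to1$.

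(c) Put $\tau=h/h_0$ and $\mu=\{\tau^2\delta_0+(1-\tau^2)\eta_{h_0}\}^{\otimes d}$, a probability measure. Characteristic functions show that $\nu^*_{h_0}=\nu_h^**\mu$. By Cauchy–Schwarz,

$$(\nu_h^**\mu)^2/(P_h^**\mu)\le\{(\nu_h^*)^2/P_h^*\}*\mu.$$

Integration gives the claim.

(d) A smooth $g$ equals $K_hg_h$ for every $h$, with $g_h=\prod_j(1-h^2\partial_j^2)g$. Differentiation under the integral, justified by (3.1), gives $\mathcal S\subset C^1$.

If $u=K_{h_0}\chi$, take $u_h=\chi*\mu$ and expand the product defining $\mu$. The term without point masses is $(1-\tau^2)^dK_{h_0}\chi(T_h)$. It tends to $u(X)$ in mean square, because $K_{h_0}\chi$ is continuous and $O(e^{\sum|t_j|/h_0})$. For the other terms, use $\eta_h\le\eta_{h_0}/\tau$ and $\eta_h*\eta_{h_0}\le\eta_{h_0}/(1-\tau)$. By Jensen's inequality, a term with $m\ge1$ point masses has second moment at most $\tau^{3m}(1-\tau)^{-d}\int\chi^2P^*_{h_0}$, which tends to zero. ∎

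Define $J:L_2(P)\to\mathbb H_h$ by $Jf=(fP)^*$. Since $Jf/P^*$ is the conditional mean of $f(X)$ given $T_h$, the operator $J$ is a contraction. Its adjoint is $J'F=K_h(F/P^*)$. For $u\in\mathcal S$, write $[u]=u_hP^*$. For every signed measure $\nu$,

$$\langle F,\nu^*\rangle=\nu(J'F),\qquad J'[u]=u,\qquad \|Ju-[u]\|\to0\ \text{ as }h\to0.\tag{A.1}$$

As $\mathcal S$ is dense in $L_2(P)$, it follows that $J'Jf\to f$ for all $f\in L_2(P)$. For $e_\omega$ we may take $(e_\omega)_h=\prod_j(1+h^2\omega_j^2)e_\omega$. Hence

$$\|[e_\omega]\|\le\prod_j(1+\omega_j^2),\qquad |\nu|_w\le C\|\nu\|_h.\tag{A.2}$$

### A.2. Proof of Theorem 1

Let $L_h$ be the closure of $J\mathcal T$, and let $\Pi_h$ be the projection on $L_h$.

**Lemma 2.** *Fix $h$ and $R$. Under* (R1)*,*

$$\sqrt n\,\|(M-P)^*-\Pi_h(Q-P)^*\|\to0$$

*uniformly over all $Q$ with $\kappa(Q-P)\le R/\sqrt n$ and all $h$-fits $M$ of $Q$. Without* (R1)*, this holds over those $Q$ for which also $(Q-P)^*\in L_h$.*

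**Proof.** Take any sequence of such pairs, and put $z_n=\sqrt n(Q_n-P)^*$ and $w_n=\sqrt n(M_n-P)^*$. By Lemma 1(a) and (b), we may pass to a subsequence along which $z_n\to z$ in norm and $w_n\to w$ weakly.

Compare $M_n$ with the point $P_{1/\sqrt n}$ of a path with score $v\in\mathcal T_0$. Lemma 1(b) gives $\limsup\|z-w_n\|\le\|z-Jv\|$. Taking the infimum over $v$,

$$\limsup\|z-w_n\|\le\|z-\Pi_hz\|.\tag{A.3}$$

If all $z_n$ lie in $L_h$, the right side is zero, which proves the second claim.

If $F\perp L_h$, then $J'F\in\mathcal U$. So (R1) gives $\langle F,w_n\rangle=\sqrt n(M_n-P)J'F\to0$, and hence $w\in L_h$. By (A.3) and weak lower semicontinuity, $w=\Pi_hz$ and $\|z-w_n\|\to\|z-w\|$. Therefore $w_n\to\Pi_hz$ in norm. ∎

In case (a) of the theorem, $F\perp L_h$ implies that $J'F$ is constant on the support of $P$. Thus $(P_n-P)^*\in L_h$ almost surely, and Lemma 2 gives $\sqrt n\|\hat M_{n,h}-P_n\|_h\to0$ in probability. Take the inner product with $[g]$.

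In case (b), Lemma 2 and (A.1) give the expansion with $\phi_h=J'\Pi_h[g]$. This function has mean zero because $P^*\perp L_h$. Also $g-\phi_h=J'(I-\Pi_h)[g]\in\mathcal U$. For $u\in\mathcal U$ we have $[u]\perp L_h$, so

$$P\phi_h^2\le\|[g]-[u]\|^2\to P(g-u)^2\qquad\text{as }h\to0.$$

Thus $\phi_h$ asymptotically minimizes the norm over $g+\mathcal U$, and so converges to the projection of $g$ on $\mathcal U^\perp$. Since $\mathcal T\subset\mathcal U^\perp$ and smooth functions are dense, the last assertion follows. ∎

### A.3. Proof of Theorem 2

Lemma 1(b) and (A.2) give $|\hat M_n-P|_w\le C(\log n)^C\{\kappa(P_n-P)+1/n\}$. This proves strong consistency.

*Step 1: The selected level is nearly nonrandom.* Fix $R$, and suppose that $\kappa(P_n-P)\le R/\sqrt n$, $2^{k-1}\ge R$ and $k\le\log\log n$. We claim that, for large $n$, if one of $P$ and $P_n$ passes at level $k$, then the other passes at level $k-1$.

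Call the first distribution $Q_0$ and the other $Q_1$, and keep the same subspace $A$ for each $h$. Let $\kappa(Q-Q_1)\le2^{k-1}/\sqrt n$, so that $\kappa(Q-Q_0)\le2^k/\sqrt n$. Let $M$ be an $h$-fit of $Q$, and let $a_i$ be the projection of $Q^*$ on $A$ for $\|\cdot\|_{h,Q_i}$.

By Lemma 1, both $\sup|Q_1^*/Q_0^*-1|$ and $\|Q^*-M^*\|$ are $O((\log n)^C/\sqrt n)$. Since $Q_0$ passes, so is $\|Q^*-a_0\|$. The two orthogonality relations give

$$\|a_1-a_0\|_{h,Q_1}^2=\langle Q^*-a_0,a_1-a_0\rangle_{h,Q_1}-\langle Q^*-a_0,a_1-a_0\rangle_{h,Q_0}.$$

Hence $\|a_1-a_0\|=O((\log n)^C/n)$. Since $2^{-k}\ge1/\log n$,

$$\|M^*-a_1\|_{h,Q_1}\le(1+o(1))2^{-k}/\sqrt n,$$

which proves the claim.

Let $k_n$ be the largest level not exceeding $\log\log n$ at which $P$ passes. It is nonrandom. By passing to subsequences, we may assume that $k_n$ is bounded or tends to infinity.

If $k_n$ is bounded, the claim gives $\hat k=O_P(1)$. Part (a) then follows from Lemma 1(b) and (A.2). Under (R1) this case cannot occur: by Lemma 2 with $A=P^*+L_h$, the distribution $P$ eventually passes each fixed level.

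From now on $k_n\to\infty$. With probability tending to one, the claim gives $|\hat k-k_n|\le1$, so $1/\hat h\in\{k_n-2,k_n-1,k_n\}$. It suffices to treat each of these three nonrandom sequences $h=h_n$, uniformly over the choice of fit.

*Step 2: Linearization.* Choose a nonrandom subspace $A$ showing that $P$ passes at level $k_n$ for this $h$. Let $\Pi_n$ be the projection on the linear space parallel to $A$. Apply Definition 1 to $Q$ and to $P$, which is a fit of itself, and subtract. This gives

$$\sqrt n\,\|(M-P)^*-\Pi_n(Q-P)^*\|\le2^{1-k_n}\tag{A.4}$$

whenever $\kappa(Q-P)\le2^{k_n}/\sqrt n$ and $M$ is an $h$-fit of $Q$.

With probability tending to one, $Q=P_n$ is allowed. Then, for all smooth $g$,

$$\big|\sqrt n(\hat M_{n,h}-P)g-\mathbb G_n(J'\Pi_n[g])\big|\le2^{1-k_n}\|[g]\|.\tag{A.5}$$

The function $J'\Pi_n[g]$ is nonrandom, so $E|\mathbb G_n(J'\Pi_n[g])|^2\le\|[g]\|^2$. Apply this to the real and imaginary parts of each $e_\omega$, and sum with the weights defining $|\cdot|_w$. By (A.2), on the same event $\sqrt n|\hat M_{n,h}-P|_w$ is at most a variable of bounded expectation. This completes part (a).

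*Step 3: The influence function.* Assume that $P$ is regular, and put $B_n=J'\Pi_nJ$. We show that $B_nf$ tends to the projection of $f$ on $\mathcal T$ for every mean zero $f$. The $B_n$ are contractions, so by (R2) it suffices to treat $v\in\mathcal T_0$ and mean zero $u\in\mathcal U$.

Let $v\in\mathcal T_0$. Take $M_n=P_{1/\sqrt n}$ on a path with score $v$, and put $w_n=\sqrt n(M_n-P)^*$. As $\kappa(M_n-P)=O(n^{-1/2})$, (A.4) with $Q=M=M_n$ gives $\|w_n-\Pi_nw_n\|\to0$. By Lemma 1(a), $M_n^*/P^*\to1$ uniformly. Since smoothing does not increase Hellinger distance,

$$\|w_n\|^2=(4+o(1))\,n\int\big(\sqrt{M_n^*}-\sqrt{P^*}\big)^2\le Pv^2+o(1).$$

For smooth $f$, (A.1) gives

$$\langle w_n,Jf\rangle=\sqrt n(M_n-P)f+o(1)\to P(vf).$$

By density, $\langle w_n,Jv\rangle\to Pv^2$. Expanding the square now shows that $\|w_n-Jv\|\to0$. Hence $\|\Pi_nJv-Jv\|\to0$, and $B_nv=J'Jv+o(1)\to v$.

Next let $u=K_{h_0}\chi\in\mathcal U$ have mean zero. Take an $h$-fit $M_n$ of $(1+u/\sqrt n)P$, and define $w_n$ as before. By (A.4), $w_n=\Pi_nJu+o(1)$. Lemma 1(c) gives $\|M_n-P\|_{h_0}=O(n^{-1/2})$. So (R1) yields

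$$\langle w_n,[u]\rangle=\sqrt n(M_n-P)u\to0.$$

By (A.1), the left side is $\|\Pi_nJu\|^2+o(1)$. Hence $B_nu\to0$.

We may center $g$ in (5.1). Then $J'\Pi_n[g]=B_ng+o(1)\to\tilde g$ in $L_2(P)$. Chebyshev's inequality and (A.5) give $\sqrt n(\hat M_{n,h}-P)g=\mathbb G_n\tilde g+o_P(1)$. The remainder in (5.1) is negligible by part (a). This proves (b).

Finally, the bootstrap distribution $P_n^\circ$ satisfies $\kappa(P_n^\circ-P)=O_P(n^{-1/2})$ and $nE\{(P_n^\circ-P)f\}^2\le2Pf^2$. These are the only properties of $P_n$ used after Step 1, so (c) follows. ∎

### A.4. Proof of Proposition 1

Let $c_i(x)=\sqrt2\cos(\pi ix)$ and $g=c_1$. We choose large integers $n_m$, $m\ge20$, recursively. Put $\epsilon_m=m^2/\sqrt{n_m}$ and require $4\epsilon_{m+1}\le1/n_m$. The model is the union of the sets

$$\mathcal A_m=\{(1+v)P:\ v\in\mathrm{span}(c_1,\ldots,c_m),\ \sup|v|\le1/n_m\},$$

$$\mathcal B_m=\{(1+\epsilon_m(g-Qg))Q:\ \kappa(Q-P)\le m/\sqrt{n_m}\}.$$

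All finite linear combinations of the $c_i$ are scores. So $\mathcal U$ and $\mathcal T^\perp$ consist of the constants, and $P$ is regular. For large $n_m$, each $M\in\mathcal B_m$ has $\kappa(M-P)\le4\epsilon_m$ and

$$(M-P)g=\epsilon_m\mathrm{Var}_Q(g)+(Q-P)g\ge\epsilon_m(1/2-5/m)\ge\epsilon_m/4.$$

At $n=n_m$, the choice $Q=P_n$ is allowed in $\mathcal B_m$ with probability tending to one. Since smoothing does not increase Kullback–Leibler divergence, every fit $M$ then has $nD_{h_n}(P_n,M)\le Cm^4$.

A member of the model outside $\bigcup_{l\le m}\mathcal B_l$ is of one of two types. Either $\kappa(M-P)\le1/n$, or $M=(1+v)P$ with $v\in\mathrm{span}(c_1,\ldots,c_m)$ and $|v|\le1$. Let $f$ range over the $L_2(P)$ unit sphere of $\mathrm{span}(c_{m+1},\ldots,c_{m+m^5})$.

Fix $m$, let $n\to\infty$, and put $h=h_n$. Uniformly over $f$ and distributions $M$ of the two types, $\sqrt nMf\to0$, and $\int f_h^2(P_n^*+M^*)\le6$ with probability tending to one. By Cauchy–Schwarz,

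$$\{(P_n-M)f\}^2\le12\int\big(\sqrt{P_n^*}-\sqrt{M^*}\big)^2\le12D_h(P_n,M).$$

Moreover, $\sup_f(\mathbb G_nf)^2$ converges in law to $\chi^2_{m^5}$. We can therefore choose $n_m$ so that, with probability at least $1-1/m$, all such $M$ have $nD_h(P_n,M)\ge m^5/24$.

With probability tending to one as $m\to\infty$, every fit thus belongs to $\bigcup_{l\le m}\mathcal B_l$. It then satisfies $\sqrt{n_m}(M-P)g\ge m^2/4$. ∎

### A.5. Proof of Theorem 3

Let $\mathcal T_0$ consist of the scores in (K2). By compactness, (K1) and uniqueness of the index, $M_{\theta,G}\to P$ weakly implies $\theta\to\theta_0$ and $G\to G_0$ weakly.

Let $u\in C^1(\mathbb I)$ be orthogonal to $\mathcal N$. Then $Q_{\theta_0,\xi}u=Pu$ for $G_0$-almost all $\xi$, and hence for all $\xi$. Therefore, as $M=M_{\theta,G}\to P$,

$$(M-P)u=\int(Q_{\theta,\xi}u-Q_{\theta_0,\xi}u)\,G(d\xi)=(\theta-\theta_0)'\{P(u\dot\ell)+o(1)\}.\tag{A.6}$$

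By (K4), approximate $\tilde\ell$ by a vector of smooth functions in $\mathcal N^\perp$. Since $\tilde I$ is nonsingular, a linear transformation gives such a vector $g$ with $P(g\dot\ell')$ equal to the identity. By (A.6),

$$\theta-\theta_0=(M-P)g+o(|\theta-\theta_0|).$$

So $|\theta-\theta_0|=O(|M-P|_w)$, and $\theta$ is smooth at $P$, with $\tilde g=\tilde I^{-1}\tilde\ell$.

For $u\in\mathcal U$, (A.6) gives $(M-P)u=o(|M-P|_w)$, and (R1) follows from (A.2). If $f\in\mathcal T^\perp$, choose smooth $u_m\in\mathcal N^\perp$ tending to $f$. Then $u_m-P(u_m\dot\ell)'g$ belongs to $\mathcal U$ and tends to $f$. This is (R2), and Theorem 2 applies. ∎

### A.6. Proof of Corollary 1

We use the fact that quadratic mean differentiability is preserved when variables are integrated out, the score being replaced by its conditional mean (van der Vaart (1998, Sec. 25.5.2)).

*Example 1.* Take $\xi=(U,Z)$. Condition (K1) is immediate, and (K2) follows from the joint density of $(\xi,Y,W)$. Normal deconvolution identifies the distribution of $(Y,U,Z)$, and hence the index.

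At the true $\theta$, put $S=W+\sigma^2\beta Y$. For fixed $Z$, the distributions of $(Y,W)$ form an exponential family in $U$ with complete sufficient statistic $S$. So $\mathcal N$ consists of all mean zero functions of $(S,Z)$ in $L_2(P)$. Its orthogonal complement consists of constants plus functions $\{Y-q(S,Z)\}c(S,Z)$, where $q$ has log odds $\alpha+\gamma'Z+\beta S-\sigma^2\beta^2/2$. Taking $c\in C_c^\infty$ gives (K4).

The efficient score is $\{Y-q(S,Z)\}(1,E(U\mid S,Z),Z')'$. Its components are linearly independent, because $E(U\mid S,Z)$ is strictly increasing in $S$ and $Z$ has a density. This completes (K3).

*Example 2.* Take $\xi=|\epsilon|\in[0,\infty]$, so that $Q_{\theta,\xi}$ is supported on the points $\mu_i\pm\xi$. Allowing $\xi=\infty$ is harmless: the paths in (K2) lie in the original model, and (R1) and (5.1) pass to submodels. Condition (K1) holds after the arctangent map. Condition (K2) follows from the joint density of the label and the observation, since $f$ has finite Fisher information. Identifiability was cited in Section 2.

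Define a contraction from $L_2(P)$ to $L_2(f)$ by

$$Hu(z)=\lambda u(\mu_1+z)+(1-\lambda)u(\mu_2+z).$$

A function $u$ has mean zero and lies in $\mathcal N^\perp$ exactly when $Hu$ is odd. Given such a $u$, choose $u_0\in C_c^\infty$ close to it. The even part $e$ of $Hu_0$ is then small in $L_2(f)$.

By reflection, assume $\Delta=\mu_2-\mu_1>0$. Choose an infinitely differentiable $\rho$ with values in $[0,1]$, such that $\rho(z)+\rho(-z)=1$ and $\rho=0$ on $[1,\infty)$. Put

$$u_1(x)=\frac2\lambda\sum_{j\ge0}\Big(-\frac{1-\lambda}{\lambda}\Big)^j(\rho e)(x-\mu_1+j\Delta).$$

This is a Schwartz function, and $Hu_1=2\rho e$ has even part $e$. By unimodality, $f(z-j\Delta)\le f(z)f(0)/f(1)$ for $z\le1$ and $j\ge0$. Summing the geometric series gives $\|u_1\|_{L_2(P)}\le C\|e\|_{L_2(f)}$. So $u_0-u_1$ is smooth, lies in $\mathcal N^\perp$, and is close to $u$. This proves (K4).

For nonsingularity we use the Fourier moment conditions of Butucea and Vandekerkhove (2014). Let $m(\omega)=\lambda e^{i\omega\mu_1}+(1-\lambda)e^{i\omega\mu_2}$ and $u_\omega(x)=\mathrm{Im}\{e^{i\omega x}\overline{m(\omega)}\}$. Then $Hu_\omega$ is odd. If $t'\dot\ell\in\mathcal N$, then $P(u_\omega t'\dot\ell)=0$. Dividing by the characteristic function of $f$ gives, for $\omega$ near zero,

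$$-t_1\sin\Delta\omega+\omega\{t_2\lambda^2+t_3(1-\lambda)^2+\lambda(1-\lambda)(t_2+t_3)\cos\Delta\omega\}=0.$$

The functions $\sin\Delta\omega$, $\omega$ and $\omega\cos\Delta\omega$ are linearly independent, and $\lambda\ne1/2$. Hence $t=0$, and Theorem 3 applies.

*Example 3.* Write $F_a=\bigotimes_jF_{aj}$ and $C_{aj}u(x_j)=\int u\prod_{l\ne j}dF_{al}$. An increment $\delta$ of the index consists of numbers $\delta_a$ with sum zero and signed measures $\delta_{aj}$ of mass zero. Its linear effect on the distribution is

$$\Lambda\delta=\sum_a\Big\{\delta_aF_a+\pi_a\sum_j\delta_{aj}\otimes\bigotimes_{l\ne j}F_{al}\Big\}.$$

The functions $d(\Lambda\delta)/dP$, for $\delta_{aj}$ with bounded densities, form a linear space $\mathcal T_0$ of scores. A function $u$ has mean zero and is orthogonal to it exactly when all $C_{aj}u$ vanish almost everywhere.

By linear independence, there are polynomials $p_{aj}$ with $F_{bj}p_{aj}=1\{a=b\}$. Define

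$$Bu=\sum_a\Big\{\sum_j(C_{aj}u)(x_j)\prod_{l\ne j}p_{al}(x_l)-(d-1)(F_au)\prod_lp_{al}(x_l)\Big\}.$$

Since $d\ge3$, integration gives $C_{aj}Bu=C_{aj}u$. The operator $I-B$ is therefore a bounded projection of $L_2(P)$ onto the mean zero part of $\mathcal T^\perp$. It preserves smoothness, which proves (R2).

Let $N$ denote either $|\cdot|_w$ or $\|\cdot\|_h$, the latter with $P^*$ replaced by the equivalent product weight $K_h(0,\cdot)$. Both norms are multiplicative on product measures. For both, integrating out coordinates against polynomials is a bounded operation. Put $N(\delta)=\sum|\delta_a|+\sum N(\delta_{aj})$.

If $M\to P$ weakly, compactness and identifiability give $N(\delta)\to0$ after relabeling. Expanding the products,

$$N(M-P-\Lambda\delta)=O(N(\delta)^2).$$

Integrate $\Lambda\delta$ against $\prod_{l\ne j}p_{al}$. Again because $d\ge3$, the resulting measure in $x_j$ is

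$$\pi_a\delta_{aj}+\Big(\delta_a+\pi_a\sum_{l\ne j}\delta_{al}p_{al}\Big)F_{aj}.\tag{A.7}$$

Its total mass is the coefficient in parentheses. So (A.7) determines first all $\delta_{aj}$ and then all $\delta_a$, by bounded linear operations. It follows that $N(\delta)\le CN(\Lambda\delta)$, and hence

$$N(M-P-\Lambda\delta)=O(N(M-P)^2).\tag{A.8}$$

For $u\in\mathcal U$, continuity gives $C_{aj}u=Pu$ everywhere, so $(\Lambda\delta)u=0$. Then (A.8) gives (R1). The inversion of (A.7) also expresses $\delta_a$ and $\delta_{aj}\psi$ in the form $(\Lambda\delta)g$ with $g$ smooth. By (A.8), the corresponding parameters satisfy (5.1), and Theorem 2 applies. ∎
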